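# Optimal Distance Functions on Noisy Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible accuracy for intrinsic distances computed from a noisy point cloud is determined in this paper, up to logarithmic factors. The $n$ points are uniform in the band of radius $\Delta$ around an unknown closed $k$-dimensional $C^\beta$ sub-manifold of $\mathbb R^d$, with $\beta\ge3$. This is the model of the most general convergence theorem of Mémoli and Sapiro, which requires $\Delta\to0$. Here $\Delta$ is unknown and may be any fixed fraction of the reach, or may decrease at any speed. For fixed $\Delta$ the optimal error is

$$n^{-\frac{\beta(2\beta+k)}{(\beta+k)(2\beta+k-1)}},$$

which is polynomially smaller than the error with which the manifold itself can be located. The basic idea is to correct the geodesics of a fitted manifold using only the points near the boundary of the band. The dependence on the noise level and on the separation of the two points is obtained as well, with matching lower bounds.

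## 1 Introduction

Range scanners and high-dimensional data sets deliver shapes as point clouds, and the points usually lie near the shape rather than on it. Intrinsic distances are among the first quantities computed from such data, since dimensionality reduction, shape comparison and path planning are built on them. Mémoli and Sapiro [15] proposed to compute them inside a union of balls centered at the points. They proved convergence for points drawn uniformly from a band of radius $\Delta\to0$ around a manifold $S$. Their error bound is never smaller than $(\log n/n)^{1/(2k)}$.

This paper finds the optimal accuracy in that model. Put

$$w=w(\Delta)=\max\left\{\Big(\frac{\log n}{n}\Big)^{\frac1k},\Big(\frac{\Delta\log n}{n}\Big)^{\frac1{\beta+k}}\right\},\qquad \kappa=\frac{\beta}{2\beta+k-1}.$$

We construct an approximate distance whose error, simultaneously for all pairs of points of $S$, is at most a constant times

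$$\mathcal R(\ell)=\ell\,w^\beta\min\{1,(w/\ell)^\kappa\},\tag{1}$$

where $\ell$ is the true distance between the two points. The uniform error is therefore $O(w^{\beta+\kappa})$. We also prove that, up to logarithms, no method does better for $\ell$ between $w$ and a constant. Both statements hold in every dimension and co-dimension.

The argument has four parts. In §3 we show that the distances on two nearby manifolds differ, to first order, by an integral of the normal displacement along a geodesic. In §4 we fit a manifold to half of the cloud, with error $w^\beta$. In §5 we estimate the integral from the other half. Points deep inside the band carry no information about a small displacement, and discarding them reduces the variance enough to reach (1). In §6 we prove the lower bound, by simulating the noisy cloud from a smaller number of exact observations. Notation is fixed in §2, and limitations are listed in §7.

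We close with the nearest earlier work. Without noise, neighborhood graphs give the rate $(\log n/n)^{2/(3k)}$ [3, 7], and meshes give $(\log n/n)^{2/k}$ [5]. The best previous result known to us is that of Aamari, Berenfeld and Levrard [1]. They obtain $(\log n/n)^{\beta/k}$ without noise, and show that any Hausdorff rate for estimating $S$ transfers to its distances. Manifold estimation under bounded noise is studied in [2, 4, 11]. In our model no such transfer can give more than $w^\beta$, up to logarithms, and (1) passes this barrier. Appendix A gives the comparison. The recent papers [10, 12] observe noisy pairwise distances rather than positions, which is a different problem.

Several ideas are borrowed. A first fit followed by a second stage along its normal fibers appears in [11]. Bias correction for functionals of a support is developed in [6, 13, 16]. The exponent $\kappa$ is the one for integrating a regression function along a curve [8]. The lower bound uses the classical comparison of two priors [17].

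## 2 Preliminary Results and Notation

### 2.1 Notation

Let $1\le k<d$ and $m=d-k$. For a sub-manifold $S$, we write $d_S$ for the intrinsic distance, $\Pi_S$ for the nearest point projection, and $T_xS$, $N_xS$ for the tangent and normal spaces. The band of radius $h$ is $\Omega_S^h=\{z:\operatorname{dist}(z,S)\le h\}$. The orthogonal projection onto a subspace $T$ is $P_T$, and $\angle(T,T')=\|P_T-P_{T'}\|$. Volume is denoted by $\mu$, closed Euclidean balls by $B(z,r)$, and the volume of the unit ball of $\mathbb R^m$ by $\omega_m$.

Fix a real $\beta\ge3$. The norm $\|\phi\|_{C^\beta}$ bounds the derivatives of order at most $b=\lceil\beta\rceil-1$ and the $(\beta-b)$-Hölder constant of $D^b\phi$.

**Definition 1** *The class $\mathfrak S$ consists of the compact connected $k$-dimensional sub-manifolds $S\subset B(0,R)$, without boundary and with reach at least $\tau$, that have the following property. For each $x\in S$, the part of $S$ in the cylinder*

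$$\{x+u+v:\ u\in T_xS,\ v\in N_xS,\ |u|,|v|<\tau/4\}$$

*is the graph of a function $v=\phi_x(u)$, $|u|<\tau/4$, with $\|\phi_x\|_{C^\beta}\le L$.*

Every closed connected $C^\beta$ sub-manifold belongs to such a class. Fix $0<\Delta_0<\tau$ and put $\tau_1=(\Delta_0+\tau)/2$. Throughout, $0<\Delta\le\Delta_0$, and the cloud $\mathcal P_n=\{p_1,\dots,p_n\}$ consists of independent uniform points of $\Omega_S^\Delta$.

The constants $c,C>0$, those in $O(\cdot)$, and the meaning of "$n$ large" depend only on $k,d,\beta,\tau,L,R,\Delta_0$. **They do not depend on $S$ or on $\Delta$.** The standard facts (F1)–(F5) used below are stated in Appendix B.

### 2.2 Prelude

For an approximate distance $\hat d$, the error considered in [15] for noisy clouds is

$$\mathcal L(\hat d)=\max_{i,j}\ \sup\big\{|\hat d(p_i,p_j)-d_S(x,x')|:\ x\in S\cap B(p_i,\Delta),\ x'\in S\cap B(p_j,\Delta)\big\}.$$

**Theorem 1 ([15], Theorem 8 and (18))** *Let $\hat d$ be the intrinsic distance of $\bigcup_iB(p_i,h)$. If this union covers $S$ and $h,\Delta$ are small, then $\mathcal L(\hat d)\le C_S\sqrt{h+\Delta}$. If $\Delta\le h\to0$ and $\Delta^k\gtrsim\log n/n$, then $\mathcal L(\hat d)\to0$ in probability.*

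The choice of $x,x'$ builds an ambiguity of order $\Delta$ into $\mathcal L$. We therefore measure the error primarily between points of $S$, as in Theorem 7 of [15], and return to $\mathcal L$ in Corollary 1.

## 3 Nearby Sub-Manifolds of $\mathbb R^d$

In this section $S,S'\in\mathfrak S$ and $S\subset\Omega_{S'}^\delta$, where $0<\delta\le\delta_0$. The constant $\delta_0$ is small, and in particular $\Delta_0+2\delta_0\le\tau_1$. We put

$$\theta=\delta^{1-1/\beta},\qquad\text{so that}\qquad \delta^2\le\theta^2\le\delta .$$

The first lemma writes $S$ as a normal graph over $S'$. Its proof is in Appendix C.

**Lemma 1** *The map $\Pi_{S'}:S\to S'$ is a $C^1$ diffeomorphism. Its inverse is $\Phi(y)=y+f(y)$, where $f(y)\in N_yS'$ and*

$$|f|\le\delta,\qquad\|Df\|\le C\theta,\qquad\angle(T_yS',T_{\Phi(y)}S)\le C\theta.\tag{2}$$

*For $y\in S'$, let $\phi'$ be the graph function of $S'$ at $y$. There is a function $e$ on $\{u\in T_yS':|u|\le c\}$ such that*

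$$\|e\|_{C^\beta}\le C,\qquad e(0)=f(y),\qquad |f(y+u+\phi'(u))-e(u)|\le C|u|\delta.\tag{3}$$

We take $\delta_0$ so small that $\|Df\|\le1/2$. Then $\Phi$ changes intrinsic distances by a factor of at most $2$.

Next we look at the band of $S$ from $S'$. It is the disjoint union over $y\in S'$ of the sets $y+G_y$, where

$$G_y=\{v\in N_yS':\ |v|\le\Delta+\delta,\ y+v\in\Omega_S^\Delta\}.$$

With $J_{S'}$ the Jacobian in (F2), define

$$W_{S'}(t)=\frac1{\omega_m}\int_{S'}\int_{|v|\le1}J_{S'}(y,tv)\,dv\,dy .$$

On $[0,\tau_1]$ this function is $C$-Lipschitz and lies between $c$ and $C$.

**Lemma 2** *In $N_yS'$ we have*

$$B(f(y),\Delta)\subset G_y\subset B\big(f(y),\Delta(1+C\theta^2)\big).\tag{4}$$

*Consequently $\mu(\Omega_S^\Delta)=\omega_m\Delta^m\big(W_{S'}(\Delta)+O(\delta)\big)$. If $\Delta-C'\delta\le a\le\Delta-\delta$, then, with constants depending also on $C'$,*

$$\frac1{\omega_m\Delta^m}\int_{G_y}v\,\mathbf 1_{\{|v|>a\}}\,dv=f(y)+O(\theta^2),\tag{5}$$

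$$\frac1{\omega_m\Delta^m}\int_{G_y}|v|^2\mathbf 1_{\{|v|>a\}}\,dv\le C\delta(\Delta+\delta).\tag{6}$$

**Proof:** The first inclusion holds because $x=\Phi(y)$ belongs to $S$. For the second, let $v\in G_y$ and $z=v-f(y)$, so that $|z|\le\tau_1$. By (2), the component of $z$ in $T_xS$ has length at most $C\theta|z|$. Its component in $N_xS$ then has length at least $(1-C\theta^2)|z|$. By (F5),

$$\Delta\ge\operatorname{dist}(x+z,S)\ge(1-C\theta^2)|z|,$$

which proves (4). The volume formula follows from (4) and (F2), since $J_{S'}$ is Lipschitz in $v$ and $\theta^2\le\delta$.

The set $\{|v|\le a\}$ is either empty or a centered ball contained in $B(f(y),\Delta)$. Removing it does not change the integral of $v$. The mean of $v$ over $B(f(y),\Delta)$ is $f(y)$, and the rest of $G_y$ has relative volume $O(\theta^2)$. This gives (5).

Finally, $G_y\cap\{|v|>a\}$ lies in the shell $\Delta-C'\delta<|v|\le\Delta+\delta$. Together with (4), this bounds its relative volume by $C\min\{1,\delta/\Delta\}$. Multiplying by $(\Delta+\delta)^2$ gives (6). □

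We can now compare the two distance functions.

**Proposition 1** *Let $\gamma:[0,\ell]\to S'$ be a unit speed geodesic from $y$ to $y'$, with $0<\ell\le\tau$. Then*

$$d_S(\Phi(y),\Phi(y'))=\ell-\int_0^\ell\langle f(\gamma),\ddot\gamma\rangle\,dt+O(\ell\theta^2).\tag{7}$$

**Proof:** Call the integral $I$. By (F1), $|I|\le\ell\delta/\tau$. For a Lipschitz path $\sigma:[0,\ell]\to S$ from $\Phi(y)$ to $\Phi(y')$, let $E(\sigma)=\int|\dot\sigma|^2$. The minimum of $E$ is $d_S(\Phi(y),\Phi(y'))^2/\ell$.

Write $\sigma=\gamma+f(\gamma)+\zeta$, so that $\zeta$ vanishes at both ends. Expand $E$ around $\gamma$ and integrate by parts. The boundary terms vanish because $f(\gamma)\perp\dot\gamma$, and we get

$$E(\sigma)=\ell-2I-2\int\langle\ddot\gamma,\zeta\rangle+\int\Big|\dot\zeta+\frac d{dt}f(\gamma)\Big|^2.$$

The choice $\zeta=0$ gives $\min E\le\ell-2I+C\ell\theta^2$.

For a general path, $\zeta$ is a chord of $S$ starting at $\Phi(\gamma)$. The vector $\ddot\gamma$ is normal to $S'$ and has length at most $1/\tau$. So (F1) and (2) give

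$$2|\langle\ddot\gamma,\zeta\rangle|\le\frac2\tau\Big(\frac{|\zeta|^2}{2\tau}+C\theta|\zeta|\Big)\le\frac{2|\zeta|^2}{\tau^2}+C\theta^2.$$

The last integral in $E(\sigma)$ is at least $\frac12\int|\dot\zeta|^2-C\ell\theta^2$. Wirtinger's inequality gives $\int|\dot\zeta|^2\ge\pi^2\tau^{-2}\int|\zeta|^2$. Since $\pi^2/2>2$, we obtain $E(\sigma)\ge\ell-2I-C\ell\theta^2$.

Thus $d_S(\Phi(y),\Phi(y'))^2=\ell^2\big(1-2I/\ell+O(\theta^2)\big)$. Take square roots and use $\delta^2\le\theta^2$. □

## 4 Fitting a Manifold to the Point Cloud

Split the cloud by index into parts $\mathcal P'$ and $\mathcal P''$, each with at least $n/3$ points. Put $\varepsilon_n=n^{-2\beta}$, and note that $\varepsilon_n\le w^{\beta+1}$.

Fix a finite $\varepsilon_n$-net of $\mathfrak S$ for the Hausdorff distance. One exists because all the manifolds lie in the same ball. Let $\hat S$ be a member of the net minimizing $\max_{p\in\mathcal P'}\operatorname{dist}(p,\hat S)$, and let $\hat\Delta$ be the minimum. Always

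$$\hat\Delta\le\Delta+\varepsilon_n.\tag{8}$$

We write $\hat\Pi=\Pi_{\hat S}$ and $\hat w=w(\hat\Delta)$.

**Proposition 2** *There are constants $C_1\ge1$ and $c_2>0$ such that the following holds for large $n$, with $\delta=C_1w^\beta$ and with probability at least $1-n^{-2}$:*

$$S\subset\Omega_{\hat S}^\delta,\qquad|\hat\Delta-\Delta|\le2\delta,\qquad c_2w\le\hat w\le2w .$$

**Proof:** *A coarse bound.* Let $t=n^{-1/(2d)}$. Every ball $B(z,t)$ with $z\in\Omega_S^\Delta$ has probability at least $ct^d$. Indeed, let $x=\Pi_Sz$. If $t\le4\Delta$, then $B(z,t)\cap B(x,\Delta)$ contains a ball of radius $t/8$. Otherwise $B(z,t)$ contains all fibers of the band over the intrinsic ball of radius $t/2$ about $x$.

Apply this to a maximal $t$-separated subset of the band. Except with probability $C\sqrt n\,e^{-c\sqrt n}$, every point of the band is within $2t$ of $\mathcal P'$. By (8),

$$\Omega_S^\Delta\subset\Omega_{\hat S}^{\Delta+t'},\qquad t'=2t+\varepsilon_n,$$

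and $\Delta+t'<\tau_1$ for large $n$.

Let $x\in S$ be at distance $D'>0$ from $\hat S$. Move away from $\hat S$ along its normal through $x$, by the amount $\min\{\Delta,\tau_1-D'\}$. The new point is in $\Omega_S^\Delta$, and its distance to $\hat S$ is $\min\{D'+\Delta,\tau_1\}$. This forces $D'\le t'$. Hence

$$D:=\max_{x\in S}\operatorname{dist}(x,\hat S)\le t'.$$

*Cells at the boundary of the band.* Let $s=Aw$, with $A$ a large constant. Choose a maximal $s$-separated set $\{x_j\}$ in $(S,d_S)$. For each $j$, choose a $\frac1{10}$-net of bounded cardinality in the unit sphere of $N_{x_j}S$. For $\nu$ in that net, define the cell

$$Q_{j,\nu}=\{x+v:\ d_S(x,x_j)\le s,\ v\in N_xS,\ \Delta-w^\beta\le|v|\le\Delta,\ \langle v,\nu\rangle\ge|v|/2\}.$$

For large $n$ we have $|P_{N_xS}\nu|\ge0.9$ at these points $x$. The last condition therefore retains a fixed fraction of the normal directions. By (F2) and (F3), each cell has probability at least

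$$cs^k\min\{1,w^\beta/\Delta\}\ge cA^k\log n/n.$$

There are at most $Cn$ cells. For large $A$, all of them meet $\mathcal P'$, except with probability $n^{-3}$. Assume this, together with the coarse bound.

*The fine bound.* Suppose $D>0$. Apply Lemma 1 to $S'=\hat S$, with $D$ in place of $\delta$ and $\theta=D^{1-1/\beta}$. The map $V(x)=x-\hat\Pi x$ is $C\theta$-Lipschitz on $(S,d_S)$.

Choose $x^*$ with $|V(x^*)|=D$, and $x_j$ within $s$ of $x^*$. By (2) and (F3), for large $n$ some $\nu$ in the $j$-th net satisfies $|V(x^*)-D\nu|\le D/8$. Let $p=x+v$ be a point of $\mathcal P'$ in $Q_{j,\nu}$. Then

$$|V(x)-V(x^*)|\le2CDs/D^{1/\beta}.$$

If the right side exceeds $D/8$, then $D\le Cw^\beta$, as desired. Otherwise $|V(x)-D\nu|\le D/4$, and so

$$|V(x)|\ge D/4,\qquad\langle V(x),v\rangle\ge D|v|/4.$$

Decompose $v=v_N+v_T$ with respect to $\hat S$ at $\hat\Pi x$. By (2), $|v_T|\le C\theta$ and $|v_N|\ge|v|-C\theta^2$. Since $V(x)$ is normal to $\hat S$, expanding the square gives $|V(x)+v_N|\ge|v_N|+D/4$. Now (F5) and (8) yield

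$$\Delta+\varepsilon_n\ge\operatorname{dist}(p,\hat S)\ge\Delta-w^\beta+D/4-CD^{2-2/\beta}.$$

Because $D\le t'\to0$ and $\beta>2$, the last term is at most $D/8$ for large $n$. Hence $D\le16w^\beta$. In all cases $D\le\delta$ for a suitable $C_1$.

*The noise level.* By Lemma 1, every point of $\hat S$ is within $\delta$ of $S$. A sample point in any cell is at distance at least $\Delta-w^\beta$ from $S$. Therefore $\hat\Delta\ge\Delta-2\delta$.

By (8), $\hat\Delta\le\Delta+2\delta$ and $\hat w\le2w$. If $\Delta\ge4\delta$, then $\hat\Delta\ge\Delta/2$ and $\hat w\ge w/2$. If $\Delta<4\delta$, the definition of $w$ gives $w^k\le4C_1\log n/n\le4C_1\hat w^k$. □

## 5 Distance Functions on Noisy Point Clouds

Condition on $\mathcal P'$ and assume the event of Proposition 2. The results of §3 then apply with $S'=\hat S$ and $\delta=C_1w^\beta$. We shall use

$$\theta^2\le Cw^{\beta+1},\qquad(\Delta+\delta)\frac{\log n}{n}\le Cw^{\beta+k}.\tag{9}$$

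The first inequality holds because $\beta\ge3$, and the second follows from the definition of $w$.

### 5.1 Local Setting

Let $K$ be a bounded radial function on $\mathbb R^k$, supported in the unit ball, with $\int K=1$ and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. For $y,y'\in\hat S$ put

$$K_\rho(y,y')=\rho^{-k}K\big(P_{T_y\hat S}(y'-y)/\rho\big)\,\mathbf 1_{\{|y'-y|\le2\rho\}}.$$

Set $a=\hat\Delta-2C_1(\hat w/c_2)^\beta$. By (8) and Proposition 2, this threshold satisfies the hypothesis of Lemma 2.

Write each $p\in\mathcal P''$ as $y_p+v_p$, with $y_p=\hat\Pi p$. We estimate the displacement $f$ by

$$\hat f_\rho(y)=\frac{W_{\hat S}(\hat\Delta)}{\#\mathcal P''}\sum_{p\in\mathcal P''}K_\rho(y,y_p)\,\frac{v_p\,\mathbf 1_{\{|v_p|>a\}}}{J_{\hat S}(y_p,v_p)}.$$

Points outside $\Omega_{\hat S}^{\tau_1}$ are omitted from the sum. On our event there are none.

Let $\mathcal N$ be a maximal $\varepsilon_n$-separated subset of $(\hat S,d_{\hat S})$. A *link* is a pair $y,y'\in\mathcal N$ with $\ell=d_{\hat S}(y,y')\le\tau$. For each link, fix a unit speed minimizing geodesic $\gamma$ of $\hat S$ from $y$ to $y'$. If $\ell<\hat w$, put $\lambda(y,y')=\ell$. Otherwise put

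$$\lambda(y,y')=\ell-\int_0^\ell\langle\hat f_\rho(\gamma),\ddot\gamma\rangle\,dt,\qquad\rho=\hat w\,(\hat w/\ell)^{1/(2\beta+k-1)}.$$

For long links the bandwidth $\rho$ is much smaller than $w$. The estimate $\hat f_\rho$ then fluctuates strongly from point to point, but its integral along $\gamma$ is accurate.

**Lemma 3** *For large $n$, with conditional probability at least $1-n^{-2}$, every link satisfies*

$$|\lambda(y,y')-d_S(\Phi(y),\Phi(y'))|\le C\,\mathcal R\big(d_{\hat S}(y,y')\big).$$

**Proof:** If $\ell<\hat w$, Proposition 1 bounds the error by $C\ell\delta\le C\mathcal R(\ell)$. Suppose $\ell\ge\hat w$. Then $\rho\le2w$ and $\ell\rho^\beta\le C\mathcal R(\ell)$. Since $\kappa\le1/2$, we also have $\rho^\beta\ge cw^{\beta+1/2}$. By (7) and (9), it suffices to prove

$$\Big|\int_0^\ell\langle\hat f_\rho(\gamma)-f(\gamma),\ddot\gamma\rangle\,dt\Big|\le C\ell\rho^\beta.\tag{10}$$

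*Bias.* The pair $(y_p,v_p)$ has density $J_{\hat S}(y,v)\mathbf 1_{\{v\in G_y\}}/\mu(\Omega_S^\Delta)$. Lemma 2 and the bound $|\hat\Delta-\Delta|\le2\delta$ give, for $x\in\hat S$,

$$\mathbb E\hat f_\rho(x)=(1+O(\delta))\int_{\hat S}K_\rho(x,y)\big(f(y)+O(\theta^2)\big)\,dy.$$

Use the graph coordinates $u$ of $\hat S$ at $x$. On the support of the kernel, $dy=(1+O(\rho^2))\,du$ and $|f|\le\delta$. By (3), $f(y)=e(u)+O(\rho\delta)$ there. Taylor's formula and the moment conditions give $\int\rho^{-k}K(u/\rho)e(u)\,du=f(x)+O(\rho^\beta)$. Thus

$$|\mathbb E\hat f_\rho(x)-f(x)|\le C(\rho^\beta+\rho\delta+\theta^2)\le C\rho^\beta.$$

Since $|\ddot\gamma|\le1/\tau$, the bias contributes at most $C\ell\rho^\beta$ to (10).

*Fluctuation.* The integral $\int\langle\hat f_\rho(\gamma),\ddot\gamma\rangle$ is an average of independent identically distributed variables $\Psi(p)$, $p\in\mathcal P''$. They satisfy

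$$|\Psi(p)|\le C\,H(y_p)\,|v_p|\mathbf 1_{\{|v_p|>a\}},\qquad H(y)=\int_0^\ell|K_\rho(\gamma(t),y)|\,dt.$$

We have $\int_{\hat S}H\le C\ell$. Since $\gamma$ is minimizing, (F3) shows that the times it spends in $B(y,2\rho)$ lie in an interval of length $C\rho$. Hence $H\le C\rho^{1-k}$. Using (6), we get

$$|\Psi|\le C(\Delta+\delta)\rho^{1-k},\qquad\mathbb E\Psi^2\le C\delta(\Delta+\delta)\,\ell\rho^{1-k}.$$

There are at most $Cn^{4\beta k}$ links. Apply Bernstein's inequality, a union bound, and (9). With probability at least $1-n^{-2}$, each average differs from its mean by at most

$$C\sqrt{w^{2\beta+k}\,\ell\rho^{1-k}}+Cw^{\beta+k}\rho^{1-k}.$$

By the choice of $\rho$, we have $w^{2\beta+k}\le C\ell\rho^{2\beta+k-1}$. So the first term is at most $C\ell\rho^\beta$. The second is at most $C\ell\rho^{2\beta}/w^\beta\le C\ell\rho^\beta$. This proves (10). □

### 5.2 Global Setting

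Long geodesics need not be unique or stable, so we assemble them from a bounded number of links. Fix an integer $n_0$ such that all members of $\mathfrak S$ have intrinsic diameter at most $n_0\tau/4$. For $y\in\hat S$, let $[y]$ be a nearest point of $\mathcal N$.

For $p,q\in\Omega_{\hat S}^{\tau_1}$, put $y=\hat\Pi p$ and $y'=\hat\Pi q$. If $d_{\hat S}(y,y')<\hat w$, define $\hat d(p,q)=d_{\hat S}(y,y')$. Otherwise define

$$\hat d(p,q)=\min\sum_{j=1}^{n_0}\lambda(y_{j-1},y_j),$$

where the minimum is over chains of links with $y_0=[y]$ and $y_{n_0}=[y']$, repetitions allowed. For all other pairs put $\hat d=0$. The construction does not use $\Delta$.

**Theorem 2 (Convergence for Noisy Point Clouds)** *For large $n$, every $S\in\mathfrak S$ and every $0<\Delta\le\Delta_0$, with probability at least $1-1/n$,*

$$|\hat d(p,q)-d_S(p,q)|\le C\,\mathcal R\big(d_S(p,q)\big)\qquad\text{for all }p,q\in S.$$

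*In particular, $\sup_{p,q\in S}|\hat d(p,q)-d_S(p,q)|\le Cw^{\beta+\kappa}$.*

**Proof:** Assume the events of Proposition 2 and Lemma 3. The function $\mathcal R$ is increasing, concave and $w^\beta$-Lipschitz, with $\mathcal R(0)=0$.

Let $\ell=d_S(p,q)$, and note that $\Phi(y)=p$ and $\Phi(y')=q$. If $d_{\hat S}(y,y')<\hat w$, Proposition 1 gives an error of at most $C\ell\delta\le C\mathcal R(\ell)$.

Otherwise $\ell\ge cw$, and so $\varepsilon_n\le C\mathcal R(\ell)$. For a chain, put $\ell^*=\sum_jd_S(\Phi(y_{j-1}),\Phi(y_j))$. As $n_0$ is a constant, Lemma 3 gives

$$\Big|\sum_j\lambda(y_{j-1},y_j)-\ell^*\Big|\le C_3\mathcal R(\ell^*).$$

For large $n$, both functions $t\mapsto t\pm C_3\mathcal R(t)$ are increasing. Every chain has $\ell^*\ge\ell-4\varepsilon_n$ by the triangle inequality. Hence $\hat d(p,q)\ge\ell-C\mathcal R(\ell)$.

Conversely, divide a minimizing geodesic of $S$ from $p$ to $q$ into $n_0$ equal parts. Project the division points onto $\hat S$ and round them to $\mathcal N$. Consecutive points are within $\tau/2+2\varepsilon_n\le\tau$ in $\hat S$, so they form a chain. This chain has $\ell^*\le\ell+4n_0\varepsilon_n$. Hence $\hat d(p,q)\le\ell+C\mathcal R(\ell)$. □

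The same function can be evaluated at the noisy points.

**Corollary 1** *On the event of Theorem 2,*

$$\sup_{p,q\in\Omega_S^\Delta}|\hat d(p,q)-d_S(\Pi_Sp,\Pi_Sq)|\le C\big(\Delta w^{\beta-1}+w^{\beta+\kappa}\big),\qquad\mathcal L(\hat d)\le C\big(\Delta+w^{\beta+\kappa}\big).$$

**Proof:** Put $x=\Phi(\hat\Pi p)$ and $x'=\Phi(\hat\Pi q)$, so that $\hat d(p,q)=\hat d(x,x')$. By (2) and (4), the component of $p-x$ in $T_xS$ has length at most $C\theta\Delta$. Removing this component from $p$ leaves a point of $\Omega_S^{\tau_1}$ that projects to $x$. By (F1) and (F3), $d_S(x,\Pi_Sp)\le C\Delta w^{\beta-1}$. The same holds for $q$, and Theorem 2 gives the first bound.

The second follows because $S\cap B(p,\Delta)$ lies within intrinsic distance $C\Delta$ of $\Pi_Sp$. □

**Remark 1** Corollary 1 replaces the bound $\sqrt{h+\Delta}$ of Theorem 1 by $\Delta+w^{\beta+\kappa}$, and removes the lower bound on $\Delta$. Its first estimate, like Theorem 2, tends to zero even when $\Delta$ is fixed.

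## 6 Optimality of the Rate

Let $S_0$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^d$. For $F:S_0\to\mathbb R$ put

$$S_F=\{(1+F(y))y:\ y\in S_0\}.$$

In this section we assume $\tau\le1/2$, $R\ge2$ and $L\ge L_0(k,d,\beta)$, with $L_0$ sufficiently large. Then $S_F\in\mathfrak S$ whenever $\|F\|_{C^\beta}$ is at most a small constant $\epsilon_0$. This follows from the inverse function theorem and the stability of the reach under $C^2$-small diffeomorphisms [9, Theorem 4.19].

We first show that the noisy cloud is essentially no more informative than a small set of exact values of $F$. Total variation distance is denoted by TV.

**Lemma 4** *Suppose $\|F\|_{C^\beta}\le\epsilon_0$ and $|F|\le\delta\le\delta_0$. Put*

$$\varpi=1-(1-\delta/\Delta)_+^m,\qquad\Lambda=2\cdot4^kn/\mu(S_0),$$

*and let $Y$ be a Poisson process on $S_0$ of intensity $\varpi\Lambda$. There is a randomized procedure, not depending on $F$, that turns $(Y,F|_Y)$ into $n$ points. Their law is within*

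$$Cn\,\mu(\operatorname{supp}F)\,\delta^{2-2/\beta}+2/n$$

*in TV of the law of $\mathcal P_n$ for $S_F$.*

**Proof:** Apply §3 with $S'=S_0$ and $S=S_F$, so that $f(y)=F(y)y$. Let

$$\tilde\Omega=\{y+v:\ y\in S_0,\ v\in N_yS_0,\ |v-f(y)|\le\Delta\}\subset\Omega_{S_F}^\Delta .$$

By (4), the fibers of these two sets differ by relative volume $O(\theta^2)$. Outside $\operatorname{supp}F$ they coincide, by (F1), because there the two manifolds share their normal spaces. The two uniform laws are therefore within $C\mu(\operatorname{supp}F)\theta^2$ in TV. It remains to simulate $n$ uniform points of $\tilde\Omega$.

The ball $B(f(y),\Delta)$ contains $B(0,\Delta-\delta)$, which we take to be empty if $\delta\ge\Delta$. Its uniform law is thus a mixture of the uniform law on $B(0,\Delta-\delta)$, with weight $1-\varpi$, and the uniform law on the remainder, with weight $\varpi$. Only the second law depends on $F$, and only through $F(y)$.

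Attach to each $y\in Y$ a vector $v$ drawn from the second law. Add an independent Poisson process of intensity $(1-\varpi)\Lambda$, with vectors drawn from the first law. Keep each resulting point $y+v$ with probability $2^{-k}J_{S_0}(y,v)$. Here $J_{S_0}(y,v)=(1+\langle v,y\rangle)^k$ lies in $[2^{-k},2^k]$.

By (F2), the retained points form a homogeneous Poisson process on $\tilde\Omega$, with mean size at least $2n$. By Chebyshev's inequality it has at least $n$ points, except with probability $2/n$. Select $n$ of them at random. □

Put

$$w_0=\max\{n^{-1/k},(\Delta/n)^{1/(\beta+k)}\}.$$

Let $\underline w=w_0$ if $k\ne2$, and $\underline w=w_0/\sqrt{\log n}$ if $k=2$. Both differ from $w$ by at most a power of $\log n$.

**Theorem 3 (Lower Bound)** *Let $n$ be large, $0<\Delta\le\Delta_0$ and $w_0\le\ell\le\tau$. There are points $p,q$ with the following property. For every estimator $\tilde d$, even one that knows $p,q$ and $\Delta$, some $S\in\mathfrak S$ contains $p$ and $q$, has $\ell/2\le d_S(p,q)\le2\ell$, and satisfies*

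$$\mathbb P\Big(|\tilde d-d_S(p,q)|\ge c\,\ell^{1-\kappa}\,\underline w^{\,\beta+\kappa}\Big)\ge\frac14 .$$

**Proof:** We hide a thin ridge along a geodesic inside a random roughness of the sphere. Three constants are chosen in this order: $\epsilon$ small, $A$ large, and $c_1$ small. Put

$$s=c_1\underline w,\qquad M=\lfloor\ell/s\rfloor\ge\frac1{2c_1},\qquad r=(A/M)^{1/(2\beta+k-1)}\le1 .$$

*The two priors.* Use the coordinates

$$X(t,z)=\big(\sqrt{1-|z|^2}\cos t,\ \sqrt{1-|z|^2}\sin t,\ z\big),\qquad z\in\mathbb R^{k-1},$$

in which the volume element of $S_0$ is $dt\,dz$. Let $p=X(0,0)$ and $q=X(\ell,0)$. For $1\le j\le M$, the $j$-th cell consists of the points

$$X\big((j-\tfrac12+u_1)s,\ su'\big),\qquad u=(u_1,u')\in Q=[-\tfrac12,\tfrac12]^k.$$

Fix smooth functions $\chi$ and $g$ with values in $[0,1]$. The function $\chi$ is supported in the interior of $Q$, and $\chi(0)=1$. The function $g$ is supported in the unit ball of $\mathbb R^{k-1}$, and $g(0)=1$. If $k=1$, then $g$ is the constant $1$.

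Let $\xi_{j\alpha}$, for $j\le M$ and multi-indices $\alpha\in\mathbb N^k$, be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For $\vartheta\in\{0,1\}$, define $F=F_{\vartheta,\xi}$ on the $j$-th cell by

$$F=\epsilon s^\beta\chi(u)\Big(\sum_\alpha\xi_{j\alpha}u^\alpha+\vartheta r^\beta g(u'/r)\Big),$$

and put $F=0$ elsewhere.

The power series and its derivatives are dominated by those of $\prod_i(1-u_i)^{-1}$ at $u_i=1/2$. Also $r^\beta g(\cdot/r)$ has bounded $C^\beta$ norm. Hence $\|F\|_{C^\beta}\le C\epsilon\le\epsilon_0$ for small $\epsilon$. Moreover $p,q\in S_F$, and

$$|F|\le\delta:=(2^k+1)\epsilon s^\beta,\qquad\mu(\operatorname{supp}F)\le s^{k-1}.$$

*Reduction to exact values.* We have $\beta\ge3$ and $nw_0^{\beta+k}\le1$. So the error in Lemma 4 is at most

$$Cns^{2\beta+k-3}+2/n\le Cc_1^{\beta+k}+2/n\le1/20$$

for small $c_1$ and large $n$. The points of $Y$ in the $j$-th cell form a Poisson process $Y_j$ on $Q$ of intensity

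$$\bar n=\varpi\Lambda s^k\le Cns^k\min\{1,s^\beta/\Delta\}\le C(s/w_0)^k.\tag{11}$$

*The ridge is hidden.* We construct a polynomial $h_j$ that equals $r^\beta g(u'/r)$ at all points of $Y_j$. Let $\|h_j\|$ denote the sum of the absolute values of its coefficients. This norm is submultiplicative.

For $k\ge2$ take

$$h_j(u)=r^\beta\sum_{x\in Y_j}g(x'/r)\prod_{y\in Y_j\setminus\{x\}}\frac{\langle u-y,\ x-y\rangle}{|x-y|^2}.$$

Each linear factor has norm at most $2\sqrt k/|x-y|$. By the Cauchy–Schwarz inequality and $\#Y_j\le2^{\#Y_j-1}$,

$$\|h_j\|^2\le r^{2\beta}\sum_{x\in Y_j}\mathbf 1_{\{|x'|\le r\}}\prod_{y\in Y_j\setminus\{x\}}\frac{8k}{|x-y|^2}.$$

Let $\mathcal G$ be the event that no $Y_j$ has two points within $1/n$ of each other. Since $M\le n$ for large $n$, we have $\mathbb P(\mathcal G^c)\le CM\bar n^2n^{-k}\le C/n$. The Mecke formula and the generating functional of the Poisson process [14] give

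$$\mathbb E\big[\mathbf 1_{\mathcal G}\|h_j\|^2\big]\le C\bar n\,r^{2\beta+k-1}\exp\Big(8k\bar n\int_{1/n\le|u|\le\sqrt k}\frac{du}{|u|^2}\Big).$$

The integral is bounded if $k\ge3$, and is $O(\log n)$ if $k=2$. By (11) and the definition of $\underline w$, the exponential is bounded in both cases.

For $k=1$, take $h_j=r^\beta$ if $Y_j$ is non-empty, and $h_j=0$ otherwise. Let $\mathcal G$ be the sure event. Then $\mathbb E\|h_j\|^2\le\bar nr^{2\beta}$.

Let $\eta$ be the vector of all coefficients of all the $h_j$. In every dimension its Euclidean norm satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal G}|\eta|^2\big]\le CM\bar n\,r^{2\beta+k-1}=CA\bar n\le CAc_1 .$$

By construction, $F_{1,\xi}$ and $F_{0,\xi+\eta}$ agree on $Y$. The square root of the density of $\xi_{j\alpha}$ has a derivative of squared $L^2$ norm $\pi^2/4$. A shift by $t$ therefore costs at most $\pi^2t^2/4$ in squared Hellinger distance. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates TV. So, given $Y$, the laws of $\xi$ and $\xi+\eta$ are within $\pi|\eta|/2$ in TV.

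It follows that the laws of $(Y,F|_Y)$ under the two priors are within $C/n+C\sqrt{Ac_1}\le1/10$. By Lemma 4, the two mixture laws of $\mathcal P_n$ are within $1/5$.

*The ridge changes the distance.* Apply Proposition 1 to $\gamma(t)=X(t,0)$, for which $\ddot\gamma=-\gamma$. Since $\theta^2\le Cs^{\beta+1}$,

$$d_{S_F}(p,q)=\ell+\epsilon s^{\beta+1}\Big(\sum_{j=1}^MZ_j+\vartheta\chi_0Mr^\beta\Big)+O(s^{\beta+1}).$$

Here $\chi_0=\int\chi(u_1,0)\,du_1>0$, and the $Z_j$ are independent, centered and bounded by $2$. Put

$$\Gamma=\epsilon\chi_0s^{\beta+1}Mr^\beta,\qquad\text{and note that}\qquad Mr^\beta=A^\kappa M^{1-\kappa}\ge A^\kappa\sqrt M.$$

By Chebyshev's inequality, the $Z_j$ contribute more than $\Gamma/8$ with probability at most $256/(\chi_0^2A^{2\kappa})$. This is at most $1/10$ for large $A$. The remainder term is at most $\Gamma/8$ once $c_1$ is small, because $M$ is then large. Under either prior, therefore,

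$$|d_{S_F}(p,q)-\ell-\vartheta\Gamma|\le\Gamma/4$$

with probability at least $9/10$. Proposition 1 also gives $\ell/2\le d_{S_F}(p,q)\le2\ell$ for every such $F$.

Suppose that, for every such $F$, the error of $\tilde d$ were below $\Gamma/4$ with probability greater than $3/4$. The test $\tilde d>\ell+\Gamma/2$ would distinguish the priors with error probabilities summing to at most $2(1/4+1/10)=7/10$. The TV bound forces this sum to be at least $4/5$, a contradiction. Finally, $\Gamma\ge c\,\ell^{1-\kappa}\underline w^{\,\beta+\kappa}$. □

**Remark 2** Taking $\ell=\tau$, Theorems 2 and 3 show that the minimax uniform error is $w^{\beta+\kappa}$, up to logarithms. Noise affects this rate exactly when $\Delta$ exceeds the order $n^{-\beta/k}$. Above that level the rate is $(\Delta/n)^{(\beta+\kappa)/(\beta+k)}$.

## 7 Concluding Remarks

We have determined how accurately intrinsic distances can be recovered in the noise model of [15], for noise levels up to any fixed fraction of the reach. The optimal rate is attained without knowing the noise level.

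The result has limitations. A power of $\log n$ separates the two bounds. The estimator uses the parameters of the class, and its first step searches a net of manifolds, so it lacks the computational efficiency of [15]. Uniformity of the noise is used in (5). Manifolds with boundary and smoothness below $3$ are not treated.

## A Comparison with Earlier Strategies

The table lists error bounds for points at distance of order one, without logarithms. The noise in [2, 11] is centered in the normal fibers, and so differs slightly from ours.

| Method | Noise level | Error |
|---|---|---|
| Union of balls [15] | $n^{-1/k}\lesssim\Delta\to0$ | $\sqrt\Delta$ |
| Neighborhood graphs [3, 7] | none | $n^{-2/(3k)}$ |
| Meshes [5] | none | $n^{-2/k}$ |
| Offset of polynomial patches [1] | none | $n^{-\beta/k}$ |
| [1] applied to the estimator of [2] | $\Delta\lesssim n^{-1/k}$ | $n^{-\beta/k}+\Delta$ |
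| [1] applied to the estimator of [11] | fixed | $n^{-2/(2+k)}$ |
| Theorem 2 | any $\Delta\le\Delta_0$ | $w^{\beta+\kappa}$ |

In exactly our model, with small fixed $\Delta$, Aizenbud and Sober [4] locate points of $S$ at the rate $n^{-\beta/(2\beta+k)}$.

No improvement in manifold estimation can reach the last line through a Hausdorff bound. To see this, compare $F=0$ with $F=\epsilon s^\beta\chi$ on a single cell of §6, where $s=c_1w_0$. The data $(Y,F|_Y)$ coincide unless $Y$ meets that cell. By (11) and Lemma 4, the laws of the two clouds are within $1/5$ in TV for small $c_1$. The two manifolds are at Hausdorff distance at least $cw_0^\beta$, so no estimator locates $S$ more accurately than this order. This is the analogue for our model of [2, Theorem 7].

For example, take a $C^3$ surface and fixed noise. The surface cannot be located faster than $n^{-3/5}$, while its distances are recovered at the rate $n^{-24/35}$, up to logarithms.

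The lower bound of [1] concerns the worst relative error over all pairs. It is consistent with (1), whose relative error is $w^\beta$ at distances of order $w$ and decreases beyond that scale.

## B Basic Differential Geometry Facts

The following hold uniformly for $S\in\mathfrak S$.

**(F1)** ([9, Theorems 4.8 and 4.18]) If $v\in N_xS$ and $|v|<\tau$, then $\Pi_S(x+v)=x$. The map $\Pi_S$ is $C$-Lipschitz on $\Omega_S^{\tau_1}$. For $x,x'\in S$,

$$|P_{N_xS}(x'-x)|\le|x'-x|^2/(2\tau).$$

Hence a unit speed geodesic has normal acceleration of length at most $1/\tau$.

**(F2)** Let $\mathsf A_v$ be the shape operator in the direction $v\in N_xS$. It is linear in $v$, and $\|\mathsf A_v\|\le|v|/\tau$. For $|v|\le\tau_1$,

$$D\Pi_S(x+v)=(I-\mathsf A_v)^{-1}P_{T_xS}.$$

In the coordinates $(x,v)$, Lebesgue measure is $J_S(x,v)\,dv\,dx$, where $J_S=\det(I-\mathsf A_v)$. Thus $c\le J_S\le C$, and $J_S$ is $C$-Lipschitz in $v$.

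**(F3)** We have $c\le\mu(S)\le C$, and for $x,x'\in S$,

$$d_S(x,x')\le C|x-x'|,\qquad\angle(T_xS,T_{x'}S)\le C|x-x'|.$$

Intrinsic balls of radius $s\le c$ have volume between $cs^k$ and $Cs^k$. These statements follow by covering the connected set $S$ with a bounded number of the graphs in Definition 1.

**(F4)** There are constants $c_0>0$ and $0<r_1\le\min\{\tau/8,1/L\}$ with the following property. Suppose $x\in S$, $|y-x|\le c_0$, and $T$ is a $k$-plane with $\angle(T,T_xS)\le c_0$. Then the part of $S$ in

$$\{y+u+v:\ u\in T,\ v\perp T,\ |u|,|v|<r_1\}$$

is the graph of a function on $\{|u|<r_1\}$ with $C^\beta$ norm at most $C$. This is the inverse function theorem applied to Definition 1.

**(F5)** If $v\in N_xS$, $|v|\le\tau_1$ and $u\in T_xS$, then

$$\operatorname{dist}(x+v+u,S)\ge|v|-C|u|^2.$$

Indeed, for $v\ne0$ the open ball of radius $\tau$ about $x+\tau v/|v|$ misses $S$, by (F1). The distance is therefore at least $\tau-\sqrt{(\tau-|v|)^2+|u|^2}\ge|v|-|u|^2/(2(\tau-\tau_1))$.

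## C Deferred Proofs

**Proof (Lemma 1):** Let $x\in S$ and $y=\Pi_{S'}x$. For a unit vector $u\in T_xS$, the point $x+\sqrt\delta\,u$ is within $C\delta$ of $S$, and hence of $S'$. So $S'$ has a chord from $y$ equal to $\sqrt\delta\,u+O(\delta)$. By (F1), $|P_{N_yS'}u|\le C\sqrt\delta$. Thus $\angle(T_xS,T_yS')\le C\sqrt\delta$.

By (F4), in the cylinder of radius $r_1$ at $y$, the manifold $S$ is the graph of a function $\phi$ over $T_yS'$. Also $x=y+\phi(0)$. Put $e=\phi-\phi'$, so that $\|e\|_{C^\beta}\le C$. Each point of the graph of $\phi$ is within $\delta$ of $S'$, and $\phi'$ is Lipschitz. Hence $|e(u)|\le C\delta$ for $|u|\le r_1/2$.

The Taylor polynomial of $e$ at $0$, of degree $\lceil\beta\rceil-1$, is therefore bounded by $C\delta$ on the ball of radius $\delta^{1/\beta}$. Equivalence of norms on polynomials gives $\|De(0)\|\le C\theta$. Since $D\phi'(0)=0$, this improves the angle bound to $C\theta$.

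By (F2), the restriction of $D\Pi_{S'}(x)$ to $T_xS$ differs from the inclusion by at most $C\theta$. So $\Pi_{S'}:S\to S'$ is a local diffeomorphism, and its local inverses satisfy (2). It is injective, because any point of $S$ projecting to $y$ lies in the same cylinder and must equal $y+\phi(0)$. Its image is open and closed in the connected set $S'$, so it is onto. In particular $f(y)=e(0)$.

Finally, let $y'=y+u+\phi'(u)$ with $|u|\le r_1/2$, and put $t=P_{T_yS'}f(y')$. Since $f(y')\in N_{y'}S'$, (F3) gives $|t|\le C|u|\delta$. The point $y'+f(y')$ lies on the graph of $\phi$, so

$$f(y')=t+\phi(u+t)-\phi'(u)=e(u)+O(|t|).$$

This proves (3). □
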